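\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\begin{center}
{\large \bf A Two-Sequence Form of Feller's Strong Law of Large Numbers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $\B\neq\{0\}$ be a real separable Banach space, and let $\{a_n\}$ and $\{b_n\}$ be nondecreasing positive sequences with $b_n\to\infty$. Write $S_n$ for the sum of $n$ independent copies of a $\B$-valued random variable $X$. We give a necessary and sufficient condition on $(\B,\{a_n\},\{b_n\})$ for
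\[
\limsup_{n\to\infty}\frac{\|S_n-n\E(XI\{\|X\|\le b_n\})\|}{b_n}
\]
to be almost surely finite for every $X$ with $\sum_n\PP(\|X\|>a_n)<\infty$, and under this condition we find the exact value of the upper limit. No further regularity of the sequences and no geometric property of $\B$ is assumed. The extension of Feller's strong law due to Li, Liang, and Rosalsky follows from the case in which the two sequences coincide. For each $\{a_n\}$ we also determine the smallest possible norming among sequences with $b_n/\sqrt n$ nondecreasing, up to a constant factor and a linear change of the index.

\vskip 0.3cm

\noindent {\bf Running Head}: Feller's Strong Law with Two Sequences

\section{Introduction and the main results}

Let $(\B,\|\cdot\|)$ be a nonzero real separable Banach space. Given a $\B$-valued random variable $X$, let $\{X_n;n\ge1\}$ be independent copies of $X$ and put $S_n=\sum_{i=1}^nX_i$. For a norming sequence $\{b_n;n\ge1\}$, put $\gamma_n=n\E(XI\{\|X\|\le b_n\})$. Our starting point is the following extension of Feller's (1946) strong law of large numbers (SLLN).

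\vskip 0.3cm

\noindent {\bf Theorem A}.~(Li, Liang, and Rosalsky (2017), Theorem 1.1).
{\it Let $0<a_n\uparrow\infty$ and $0<b_n/a_n\uparrow$. Assume that $S_n/a_n\to0$ almost surely (a.s.) for each symmetric $X$ such that
\begin{equation}\label{mom}
\sum_{n=1}^\infty\PP(\|X\|>a_n)<\infty .
\end{equation}
Then, for any $X$, the value of $\limsup_n\|S_n-\gamma_n\|/b_n$ is a.s.\ $0$ if $\sum_n\PP(\|X\|>b_n)$ converges, and a.s.\ $\infty$ if this series diverges.}

\vskip 0.3cm

Let $\{R,R_n;n\ge1\}$ be independent random signs, independent of all other random variables. For $1\le p\le2$, let $T_p(n)$ be the least constant such that
\[
\E\Big\|\sum_{i=1}^nR_ix_i\Big\|\le T_p(n)\Big(\sum_{i=1}^n\|x_i\|^p\Big)^{1/p}\quad\mbox{for all }x_1,\dots,x_n\in\B .
\]
The space $\B$ is of {\it (Rademacher) type $p$} if $\sup_nT_p(n)<\infty$. For $p<2$, de Acosta (1981) proved that type $p$ is equivalent to having $S_n/n^{1/p}\to0$ a.s.\ for all mean zero $X$ with $\E\|X\|^p<\infty$.

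In the hypothesis of Theorem A, and again in its conclusion, one sequence defines both the moment condition and the norming. This is often impossible. It is impossible for $n^{1/p}$ in a space that is not of type $p$, and, as we shall see, for $\sqrt{n\log n}$ even on the real line. We therefore separate the two roles and ask: {\it for which $\B$, $\{a_n\}$, and $\{b_n\}$ does \eqref{mom} imply that $(S_n-\gamma_n)/b_n$ is a.s.\ bounded, or tends to $0$ a.s.?}

The answer involves two deterministic quantities. The first depends on $\B$ and $\{a_n\}$:
\begin{equation}\label{tau}
\tau_n=\sup\Big\{\E\Big\|\sum_{i=1}^rR_ix_i\Big\|:~\|x_i\|\le a_{m_i},~~m_1+\dots+m_r\le n\Big\},
\end{equation}
where $r,m_1,\dots,m_r$ range over the positive integers. The second depends on $\{b_n\}$ alone:
\begin{equation}\label{kappa}
\kappa=\inf\Big\{c>0:~\sum_{n=1}^\infty\frac1n\exp\Big(-\frac{c^2b_n^2}{2n}\Big)<\infty\Big\},\qquad\inf\emptyset=\infty .
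\end{equation}
If $\E\|X\|^2<\infty$, we write $\sigma^2(X)=\sup\{{\rm Var}f(X):f\in\B^*,\ \|f\|\le1\}$. Here is our main result.

\begin{theorem}\label{main}
Let $\{a_n;n\ge1\}$ and $\{b_n;n\ge1\}$ be nondecreasing sequences of positive numbers with $b_n\to\infty$. The following three statements are equivalent.

\noindent {\bf (i)}~~For every symmetric $X$ satisfying \eqref{mom}, $\limsup_n\|S_n\|/b_n<\infty$ a.s.

\noindent {\bf (ii)}~~For every $X$ satisfying \eqref{mom}, $\limsup_n\|S_n-\gamma_n\|/b_n<\infty$ a.s.

\noindent {\bf (iii)}~~There is an integer $q\ge1$ such that
\begin{equation}\label{T}
\sup_{n\ge1}\frac{\tau_n}{b_{qn}}<\infty
\end{equation}
and
\begin{equation}\label{G}
\sup_{m\ge1}\sum_{n=qm}^\infty\frac1n\exp\Big(-q\,\frac{m\,b_n^2}{n\,a_m^2}\Big)<\infty .
\end{equation}
If they hold, then $\kappa<\infty$, and every $X$ satisfying \eqref{mom} obeys
\begin{equation}\label{value}
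\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}=
\begin{cases}0&\mbox{if }\kappa=0,\\ \kappa\,\sigma(X)&\mbox{if }\kappa>0\end{cases}
\qquad\mbox{a.s.}
\end{equation}
In the second case $a_n=O(\sqrt n)$, so that $\E\|X\|^2<\infty$.
\end{theorem}

We call the pair $(\{a_n\},\{b_n\})$ {\it admissible} if (i)--(iii) hold. Thus $(S_n-\gamma_n)/b_n\to0$ a.s.\ for every $X$ satisfying \eqref{mom} if and only if the pair is admissible and $\kappa=0$.

The moment condition need not be a condition on $\|X\|$. We shall prove the following more general statement, which reduces to Theorem \ref{main} when the sets are closed balls.

\begin{theorem}\label{sets}
Let $K_1\subseteq K_2\subseteq\cdots$ be bounded symmetric Borel subsets of $\B$ with $0\in K_1\neq\{0\}$, let $a_n=\sup_{x\in K_n}\|x\|$, and let $\{b_n\}$ be as in Theorem \ref{main}. Replace \eqref{mom} by $\sum_n\PP(X\notin K_n)<\infty$, and replace $\|x_i\|\le a_{m_i}$ in \eqref{tau} by $x_i\in K_{m_i}$. Then (i), (ii), and (iii) are equivalent. If $K_1$ is a neighborhood of $0$, the remaining assertions of Theorem \ref{main} hold as well.
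\end{theorem}

In the three corollaries below, $\{a_n\}$ and $\{b_n\}$ are as in Theorem \ref{main}. The first corollary is a comparison theorem for pairs.

\begin{corollary}\label{comp}
Let $(\{a_n\},\{b_n\})$ be admissible. Let $\{\tilde a_n\}$ and $\{\tilde b_n\}$ be nondecreasing positive sequences such that, for some constant $C$,
\begin{equation}\label{ratio}
\tilde a_m/\tilde b_n\le C\,a_m/b_n,\qquad 1\le m\le n .
\end{equation}
Then $(\{\tilde a_n\},\{\tilde b_n\})$ is admissible, and if $\kappa=0$ for $\{b_n\}$, then $\kappa=0$ for $\{\tilde b_n\}$.

In particular, for nondecreasing positive sequences tending to infinity, Theorem A remains true if $b_n/a_n\uparrow$ is weakened to $b_m/a_m\le Cb_n/a_n$ for $m\le n$, and $S_n/a_n\to0$ is weakened to $\limsup_n\|S_n\|/a_n<\infty$.
\end{corollary}

The second identifies the best norming for a given moment condition. Put $Lx=\log\max\{e,x\}$, $LLx=L(Lx)$, and
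\begin{equation}\label{astar}
a_n^*=\tau_n+\max_{1\le m\le n}a_m\sqrt{\frac nm\,LL\frac nm}\,.
\end{equation}

\begin{corollary}\label{least}
If $a_n^*=O(b_{qn})$ for some integer $q\ge1$, then $(\{a_n\},\{b_n\})$ is admissible. In particular, $(\{a_n\},\{a_n^*\})$ is always admissible. If $b_n/\sqrt n$ is nondecreasing, then this condition is also necessary, and $\kappa=\limsup_n\sqrt{2nLLn}/b_n$.
\end{corollary}

The third makes the criterion explicit. We write $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$.

\begin{corollary}\label{expl}
{\bf (i)}~~Let $\B$ be of type $2$. Then the pair is admissible if and only if \eqref{G} holds for some $q$, and $a_n^*\asymp\max_{m\le n}a_m\sqrt{(n/m)LL(n/m)}$.

\noindent {\bf (ii)}~~Let $1\le p<2$, and let $\B$ be of type $p$ but of no larger type (for example, $\ell_p$ or $L_p[0,1]$). Then the pair is admissible if and only if $\max_{m\le n}a_m(n/m)^{1/p}=O(b_{qn})$ for some $q$. In this case $\kappa=0$.

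\noindent {\bf (iii)}~~Let $1\le p<2$, and let $\B$ be arbitrary. Then $S_n/b_n\to0$ a.s.\ for every $X$ with $\E\|X\|^p<\infty$ and $\E X=0$ if and only if $n^{1/p}T_p(n)=O(b_n)$.
\end{corollary}

\begin{remark}
Taking $b_n=n^{1/p}$ in Corollary \ref{expl} (iii) gives de Acosta's theorem. In a space where that theorem's SLLN fails, the corollary gives the exact norming that replaces $n^{1/p}$. Taking $\B=\mathbb R$, $a_n=\sqrt n$, and $b_n=\sqrt{2nLLn}$ gives $\kappa=1$, and \eqref{value} becomes the Hartman--Wintner law of the iterated logarithm (LIL) for $|S_n-\gamma_n|$.
\end{remark}

\begin{remark}
Other rates occur between the SLLN and the LIL. In a space of type $2$,
\[
\begin{array}{lcl}
a_n=\sqrt{nLn}&\mbox{gives}&a_n^*\asymp a_n\sqrt{LLn},\\[3pt]
a_n=\sqrt n\,\exp(Ln/LLn)&\mbox{gives}&a_n^*\asymp a_n\sqrt{L(LLn)}.
\end{array}
\]
In the first line the upper bound is immediate, and $m=\lceil\sqrt n\,\rceil$ gives the lower bound. In the second, with $s=\log(n/m)$, the ratio $a_m\sqrt{n/m}/a_n$ lies between $e^{-s/LLn}$ and $e^{-cs/LLn}$ for some $c>0$ and all large $n$. Hence the order of the maximum is attained at $s\asymp LLn$. In both examples \eqref{mom} implies $S_n-\gamma_n=o(a_n^*)$ a.s. If $b_n/\sqrt n$ is nondecreasing and $\liminf_nb_n/a_n^*=0$, then $\limsup_n\|S_n\|/b_n=\infty$ a.s.\ for some symmetric $X$ satisfying \eqref{mom}.
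\end{remark}

\begin{remark}
The integer $q$ in \eqref{T} cannot be omitted. For $a_n=2^n$ we have $\tau_n=2^n$ and $a_n^*\asymp2^n$. Thus $b_n=2^{n/2}$ gives an admissible pair, although $\tau_n/b_n\to\infty$.
\end{remark}

The theorems are proved in Section 2 and the corollaries in Section 3. Condition \eqref{T} controls the size of the sums in probability, and condition \eqref{G} controls their Gaussian fluctuations. A convexity argument (Lemma \ref{lrho}) shows that it suffices to test these fluctuations on random variables taking only the values $0$ and $\pm x$. This explains the supremum over $m$ in \eqref{G}.

We end this section with the closest earlier work. Laws of Feller's type, with one sequence in both roles and under growth conditions on it, are due to Martikainen and Petrov (1980) on the line and to Adler, Rosalsky, and Taylor (1989) in spaces of type $p$. Anh, Hien, Th\`anh, and Van (2021) treat regularly varying normings on the line. Neri (2026) strengthens de Acosta's theorem in another direction, keeping the norming $n^{1/p}$. For a single distribution, the result nearest to ours is the following extension of the LIL of Ledoux and Talagrand (1988).

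\vskip 0.3cm

\noindent {\bf Theorem B}.~(Einmahl and Li (2008), Theorem 5 in the arXiv numbering).
{\it Assume that $b_n/\sqrt n\uparrow\infty$ and that, for each $\epsilon>0$, $b_n/b_m\le(1+\epsilon)n/m$ whenever $n>m\ge m_\epsilon$. Let $\E X=0$ and $\sum_n\PP(\|X\|\ge b_n)<\infty$. Put $H(t)=\sup_{\|f\|\le1}\E f^2(X)I\{\|X\|\le t\}$,
\[
\alpha_0=\sup\Big\{c\ge0:\sum_{n=1}^\infty\frac1n\exp\Big(-\frac{c^2b_n^2}{2nH(b_n)}\Big)=\infty\Big\},\qquad
\beta_0=\limsup_{n\to\infty}\frac{\E\|S_n\|}{b_n}.
\]
Then $\max\{\alpha_0,\beta_0\}\le\limsup_n\|S_n\|/b_n\le\alpha_0+\beta_0$ a.s.}

\vskip 0.3cm

Theorem B requires a regular norming, and it leaves $\alpha_0$ and $\beta_0$ to be found for each $X$. Theorem \ref{main} decides when a moment condition alone suffices, for all monotone normings. As far as we know, this criterion is new even for $\B=\mathbb R$. Lemma \ref{lkey} below adapts the proof of Theorem B to irregular normings, and the scheme of that lemma is due to Einmahl and Li.

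\section{Proof of Theorems \ref{main} and \ref{sets}}

We work in the setting of Theorem \ref{sets}. The letter $C$ denotes finite constants that may change from line to line. Put
\[
\nu(x)=\inf\{m\ge1:x\in K_m\}.
\]
Since $\E\nu(X)=1+\sum_n\PP(X\notin K_n)$, the moment condition reads $\E\nu(X)<\infty$. Also, $\tau_n$ is the supremum of $\E\|\sum_iR_ix_i\|$ over finite families with $\sum_i\nu(x_i)\le n$, and $\tau_n\le na_n$. We need five lemmas.

\begin{lemma}\label{ltau}
{\bf (i)}~~If $m\le n$, then $a_m\le\tau_m\le3\sqrt{m/n}\;\tau_n$.

\noindent {\bf (ii)}~~If $\nu(x_i)\le n$ for each $i$ and $\sum_i\nu(x_i)\le wn$, then $\E\|\sum_iR_ix_i\|\le3(\sqrt w+w)\tau_n$.
\end{lemma}

\noindent {\it Proof}~~Families consisting of one vector give $a_m\le\tau_m$. Let $\sum_i\nu(x_i)\le m$ and $k=\lfloor n/m\rfloor\ge n/(2m)$. Let $\zeta_i$ be independent copies of $R_1+\dots+R_k$. By H\"older's inequality,
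\[
\E|\zeta_1|\ge(\E\zeta_1^2)^{3/2}(\E\zeta_1^4)^{-1/2}\ge\sqrt{k/3}.
\]
Repeat each $x_i$ exactly $k$ times. Symmetry and Jensen's inequality give
\[
\tau_n\ge\E\Big\|\sum_i\zeta_ix_i\Big\|\ge\E|\zeta_1|\;\E\Big\|\sum_iR_ix_i\Big\|\ge\sqrt{\frac n{6m}}\;\E\Big\|\sum_iR_ix_i\Big\|,
\]
which proves (i).

For (ii), let $W=\sum_i\nu(x_i)$. If $1\le W\le n$, apply (i) with $m=W$. If $W>n$, split the family into consecutive groups, each as long as possible subject to its $\nu$-sum being at most $n$. Two adjacent groups have total $\nu$-sum greater than $n$. So there are at most $2W/n+1\le3w$ groups, and each contributes at most $\tau_n$.~$\Box$

\vskip 0.3cm

For a sequence $v=\{v_n\}$ of nonnegative numbers, define
\[
\rho(v)=\inf\Big\{c>0:\sum_{n=1}^\infty\frac1n\,e^{-c/v_n}<\infty\Big\},\qquad\mbox{where }e^{-c/0}=0 .
\]
Then $\rho(\{n/b_n^2\})=\kappa^2/2$. The functional $\rho$ is monotone, positively homogeneous, and unaffected by finitely many terms. It is also subadditive, because $(c+d)/(x+y)\ge\min\{c/x,d/y\}$ implies
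\begin{equation}\label{split}
e^{-(c+d)/(x+y)}\le e^{-c/x}+e^{-d/y},\qquad c,d>0,~~x,y\ge0 .
\end{equation}

\begin{lemma}\label{lrho}
Let $0\le v_n^{(m)}\le D$ for all $m,n\ge1$, where $D>0$. Suppose that, for some $\lambda\ge2D$,
\[
M=\sup_m\sum_nn^{-1}\exp(-\lambda/v_n^{(m)})<\infty.
\]
Then $\rho(\sum_mu_mv^{(m)})\le\lambda\sum_mu_m$ for every summable sequence $u_m\ge0$.
\end{lemma}

\noindent {\it Proof}~~We may assume $\sum_mu_m=1$. The function $x\mapsto e^{-\lambda/x}$ is convex on $[0,\lambda/2]$. By Jensen's inequality,
\[
\sum_n\frac1n\exp\Big(-\frac{\lambda}{\sum_mu_mv_n^{(m)}}\Big)\le\sum_mu_m\sum_n\frac1n\exp\Big(-\frac\lambda{v_n^{(m)}}\Big)\le M.~~\Box
\]

\begin{lemma}\label{lineq}
{\bf (i)}~~{\rm (Einmahl and Li (2008), Theorem 4 in the arXiv numbering, with $\eta=1$ and $s=3$.)} Let $Z_1,\dots,Z_n$ be independent mean zero $\B$-valued random variables with finite third moments, and let $\Lambda=\sup_{\|f\|\le1}\sum_i\E f^2(Z_i)$. For $\theta>1$ and $y>0$,
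\[
\PP\Big(\max_{j\le n}\Big\|\sum_{i=1}^jZ_i\Big\|\ge2\E\Big\|\sum_{i=1}^nZ_i\Big\|+y\Big)\le\exp\Big(-\frac{y^2}{2\theta\Lambda}\Big)+\frac{C_\theta}{y^3}\sum_{i=1}^n\E\|Z_i\|^3,
\]
where $C_\theta$ depends only on $\theta$.

\noindent {\bf (ii)}~~Let $\xi_1,\dots,\xi_n$ be independent mean zero real random variables with finite third moments, let $s^2=\sum_i\E\xi_i^2$, and let $G$ be standard normal. There is an absolute constant $C_0$ such that, for $x\in\mathbb R$ and $y>0$,
\[
\PP\Big(\sum_{i=1}^n\xi_i\ge x-y\Big)\ge\PP(sG\ge x)-\frac{C_0}{y^3}\sum_{i=1}^n\E|\xi_i|^3 .
\]
\end{lemma}

Part (ii) is Lindeberg's classical estimate. To obtain it, choose a smooth $g$ with $I_{[x,\infty)}\le g\le I_{[x-y,\infty)}$ and $|g'''|\le Cy^{-3}$. In $\E g(\sum_i\xi_i)$, replace the $\xi_i$ one at a time by independent centered normal variables with the same variances. By Taylor's formula, the $i$th replacement costs at most $Cy^{-3}\E|\xi_i|^3$.

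For the next lemma, put $X^{(n)}=XI\{X\in K_n\}$, $X_i^{(n)}=X_iI\{X_i\in K_n\}$, $\mu_n=\E X^{(n)}$, and
\[
h_n=\frac{n\,\sigma^2(X^{(n)})}{b_n^2},\qquad\alpha=\sqrt{2\rho(h)},\qquad
\beta=\limsup_{n\to\infty}\frac1{b_n}\E\Big\|\sum_{i=1}^n(X_i^{(n)}-\mu_n)\Big\| .
\]

\begin{lemma}\label{lkey}
Suppose that, for some constant $D$,
\begin{equation}\label{D}
a_m^2/m\le D\,b_n^2/n,\qquad1\le m\le n .
\end{equation}
If $\E\nu(X)<\infty$, then
\[
\alpha\le\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}\le\alpha+4\beta\quad\mbox{a.s.}
\]
\end{lemma}

\noindent {\it Proof}~~Fix $1<\theta<\sqrt2$ and let $n_k=\lfloor\theta^k\rfloor$. We consider only $k$ so large that $n_k<n_{k+1}\le\theta^2n_k\le2n_k$.

{\it Step 1: truncation.} Write $\nu=\nu(X)$ and $\varepsilon_n=n\E\min\{1,(\nu/n)^{3/2}\}$. Dominated convergence and summation under the expectation give
\begin{equation}\label{eps}
\varepsilon_n\to0,\qquad\sum_n\frac{\varepsilon_n}n\le3\E\nu<\infty,\qquad\sum_k\varepsilon_{n_k}\le C\E\nu<\infty .
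\end{equation}
By \eqref{D}, $\|X\|\le b_n\sqrt{D\nu/n}$ on $\{\nu\le n\}$. Hence
\begin{equation}\label{third}
n\PP(\nu>n)\le\varepsilon_n,\qquad n\E\|X^{(n)}\|^3\le D^{3/2}\varepsilon_nb_n^3 .
\end{equation}
It follows that
\[
\|\gamma_n-n\mu_n\|\le nb_n\PP(\nu>n)+nb_n^{-2}\E\|X^{(n)}\|^3=o(b_n).
\]
So the upper limit in the lemma equals $\ell=\limsup_n\|S_n-n\mu_n\|/b_n$. By the zero-one law, $\ell$ is a.s.\ a constant in $[0,\infty]$.

Put $Z_{k,i}=X_i^{(n_k)}-\mu_{n_k}$. Since $\sum_kn_{k+1}\PP(\nu>n_k)<\infty$, a.s.\ for all large $k$ we have
\begin{equation}\label{trunc}
S_n-n\mu_{n_k}=\sum_{i=1}^nZ_{k,i},\qquad n\le n_{k+1}.
\end{equation}
Moreover, for $n_k\le n\le n_{k+1}$,
\begin{equation}\label{means}
n\|\mu_n-\mu_{n_k}\|\le na_n\PP(\nu>n_k)\le2\sqrt D\,\varepsilon_{n_k}b_n .
\end{equation}

{\it Step 2: passage to the subsequence.} Let $m\le n\le\theta^2m$. Since $\sigma$ is a seminorm,
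\[
\sigma(X^{(n)})\le\sigma(X^{(m)})+a_n\PP(\nu>m)^{1/2}.
\]
Using $b_m\le b_n$ and $a_n\le\sqrt Db_n$, we get $\sqrt{h_n}\le\theta\sqrt{h_m}+\theta\sqrt{D\varepsilon_m}$. Therefore $h_n\le\theta^3h_m+C\varepsilon_m$. By \eqref{split} and $e^{-x}\le1/x$, for each fixed $c>0$,
\[
e^{-\theta^4c/h_n}\le e^{-c/h_m}+C\varepsilon_m .
\]
First take $n=n_k$ and sum over $n_{k-1}<m\le n_k$ with weights $1/m$, whose total tends to $\log\theta$. Then take $m=n_k$ and sum over $n_k\le n<n_{k+1}$ with weights $1/n$. In view of \eqref{eps}, we obtain
\begin{equation}\label{down}
c>\rho(h)\quad\Longrightarrow\quad\sum_ke^{-\theta^4c/h_{n_k}}<\infty,
\end{equation}
\begin{equation}\label{up}
\sum_ke^{-c/h_{n_k}}<\infty\quad\Longrightarrow\quad\rho(h)\le\theta^4c .
\end{equation}

{\it Step 3: the upper bound.} Assume $\alpha+\beta<\infty$ and let $t>\theta^{7/2}\alpha$. Since $n_{k+1}\le2n_k$ and the $Z_{k,i}$ are centered, $\E\|\sum_{i\le n_{k+1}}Z_{k,i}\|\le2\E\|\sum_{i\le n_k}Z_{k,i}\|$. Lemma \ref{lineq} (i) and \eqref{third} yield
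\[
\PP\Big(\max_{n\le n_{k+1}}\Big\|\sum_{i=1}^nZ_{k,i}\Big\|\ge4\E\Big\|\sum_{i=1}^{n_k}Z_{k,i}\Big\|+tb_{n_k}\Big)
\le\exp\Big(-\frac{t^2}{2\theta^3h_{n_k}}\Big)+C\varepsilon_{n_k}.
\]
The right side is summable by \eqref{eps} and \eqref{down}. The Borel--Cantelli lemma, \eqref{trunc}, and \eqref{means} give $\ell\le4\beta+t$. Letting $t\downarrow\theta^{7/2}\alpha$ and then $\theta\downarrow1$, we get $\ell\le\alpha+4\beta$.

{\it Step 4: the lower bound.} Assume $\ell<t<\infty$. Fix $\delta>0$ and an integer $d$ with $1-\theta^{-d}>1/\theta$, so that $n_k-n_{k-d}\ge n_k/\theta$ for large $k$. Choose $f_k\in\B^*$ with $\|f_k\|\le1$ and ${\rm Var}f_k(X^{(n_k)})\ge\sigma^2(X^{(n_k)})/\theta$. Define
\[
A_k=\Big\{\sum_{n_{k-d}<i\le n_k}f_k(Z_{k,i})\ge(t+\delta)b_{n_k}\Big\},\qquad
F_k=\Big\{\sum_{i\le n_{k-d}}f_k(Z_{k,i})\ge-\delta b_{n_k}\Big\}.
\]
The sum in $A_k$ has variance at least $h_{n_k}b_{n_k}^2/\theta^2$. There is $c_\theta>0$ with $\PP(G\ge z)\ge c_\theta e^{-\theta z^2/2}$ for all $z\ge0$. Thus Lemma \ref{lineq} (ii) with $y=\delta b_{n_k}$ shows that, for large $k$,
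\begin{equation}\label{low}
\PP(F_k)\ge\frac13,\qquad\PP(A_k)\ge c_\theta\exp\Big(-\frac{\theta^3(t+2\delta)^2}{2h_{n_k}}\Big)-C\varepsilon_{n_k}.
\end{equation}

Suppose that $\sum_k\PP(A_k)=\infty$. The series then diverges along some residue class modulo $d$, and we restrict all indices to this class. The $A_k$ are now independent, and $F_k$ is independent of the family $\{A_j;j\ge k\}$. Decomposing according to the last $A_k$ that occurs, as in the Feller--Chung lemma, we get for large $k_0$
\[
\PP\Big(\bigcup_{k_0\le k\le k_1}(A_k\cap F_k)\Big)
\ge\sum_{k_0\le k\le k_1}\PP(F_k)\,\PP\Big(A_k\cap\bigcap_{k<j\le k_1}A_j^c\Big)
\ge\frac13\PP\Big(\bigcup_{k_0\le k\le k_1}A_k\Big).
\]
The right side tends to $1/3$ as $k_1\to\infty$. Hence $A_k\cap F_k$ occurs infinitely often with probability at least $1/3$. By \eqref{trunc} this gives $\ell\ge t$, a contradiction.

Therefore $\sum_k\PP(A_k)<\infty$. Now \eqref{low}, \eqref{eps}, and \eqref{up} imply $\alpha^2\le\theta^7(t+2\delta)^2$. Let $\delta\downarrow0$, $\theta\downarrow1$, and $t\downarrow\ell$.~$\Box$

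\vskip 0.3cm

The last lemma removes the change of index from \eqref{T} and \eqref{G}.

\begin{lemma}\label{ltime}
Suppose that \eqref{T} holds. Put $K_n'=K_{\max\{1,\lfloor n/q\rfloor\}}$, and let $\nu'$, $a_n'$, $\tau_n'$ be the corresponding quantities. Then $\nu\le\nu'\le q\nu$, $\tau_n'=O(b_n)$, and $\{a_n'\}$ satisfies \eqref{D}. If \eqref{G} holds with the same $q$, then
\begin{equation}\label{Gprime}
\sup_{m\ge1}\sum_{n=m}^\infty\frac1n\exp\Big(-q\,\frac{m\,b_n^2}{n\,(a_m')^2}\Big)<\infty .
\end{equation}
\end{lemma}

\noindent {\it Proof}~~The bounds on $\nu'$ follow from $K_n'\subseteq K_n=K_{qn}'$. Let $n\ge q$ and $l=\lfloor n/q\rfloor$. If $\sum_i\nu'(x_i)\le n$, then each $\nu(x_i)\le l$, and $\sum_i\nu(x_i)\le n\le2ql$. Lemma \ref{ltau} (ii) gives $\tau_n'\le C\tau_l\le Cb_{ql}\le Cb_n$. Lemma \ref{ltau} (i), applied to $\{K_n'\}$, then gives \eqref{D}.

For \eqref{Gprime}, let $l=\max\{1,\lfloor m/q\rfloor\}$, so that $a_m'=a_l$ and $l\le m$. The terms with $n\ge ql$ are bounded by those of the $l$th series in \eqref{G}. There are fewer than $q$ other terms, each at most $1$.~$\Box$

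\vskip 0.3cm

\noindent {\it Proof of Theorems \ref{main} and \ref{sets}}~~Since $\gamma_n=0$ for symmetric $X$, (ii) implies (i).

\vskip 0.2cm

{\it Proof that (iii) implies (ii).} Replace $K_n$ by $K_n'$. By Lemma \ref{ltime}, this changes neither $K_1$ nor the moment condition. Since $a_n=a_{qn}'$, it also suffices to prove the assertion $a_n=O(\sqrt n)$ for the new sequence. Dropping the primes, we may thus assume $\tau_n=O(b_n)$, \eqref{D}, and \eqref{Gprime}. Let $\E\nu(X)<\infty$. We compute $\alpha$ and estimate $\beta$.

The sequences
\[
v_n^{(m)}=\frac{n\,a_m^2}{m\,b_n^2}\,I\{n\ge m\}
\]
satisfy the assumptions of Lemma \ref{lrho} with $\lambda=\max\{q,2D\}$. In particular,
\begin{equation}\label{single}
\frac{\kappa^2a_m^2}{2m}=\rho(v^{(m)})\le\lambda,\qquad m\ge1,
\end{equation}
so $\kappa<\infty$. For $c>\kappa$, the terms of the convergent series in \eqref{kappa} with index in $(n/2,n]$ add up to at least $\frac12\exp(-c^2b_n^2/n)$. Hence
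\begin{equation}\label{root}
b_n/\sqrt n\to\infty .
\end{equation}

If $\kappa>0$, then \eqref{single} gives $a_n=O(\sqrt n)$ and $\E\|X\|^2\le C\E\nu(X)<\infty$. Therefore $\sigma(X^{(n)})\to\sigma(X)$, and so $\alpha=\kappa\sigma(X)$.

If $\kappa=0$, put $u_m=m\PP(\nu(X)=m)$. Then $\sum_mu_m<\infty$ and
\[
h_n\le\frac n{b_n^2}\sum_{m=1}^na_m^2\,\PP(\nu(X)=m)=\sum_{m=1}^\infty u_mv_n^{(m)} .
\]
By \eqref{single}, $\rho(v^{(m)})=0$ for every $m$. Subadditivity and Lemma \ref{lrho} give $\rho(h)\le\lambda\sum_{m>N}u_m$ for every $N$. Thus $\alpha=0$.

To estimate $\beta$, we use the symmetrization inequality
\begin{equation}\label{sym}
\E\Big\|\sum_{i=1}^n(X_i^{(n)}-\mu_n)\Big\|\le2\E\Big\|\sum_{i=1}^nR_iX_i^{(n)}\Big\| .
\end{equation}
For a Borel set $A\subseteq\B$, let $w(A)=\E(\nu(X)I\{X\in A\})$. Condition on $X_1,\dots,X_n$, and apply Lemma \ref{ltau} (ii) to those $X_i$ that lie in $A\cap K_n$, with $w=n^{-1}\sum_{i\le n}\nu(X_i)I\{X_i\in A\}$. Taking expectations and using concavity, we get
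\begin{equation}\label{piece}
\E\Big\|\sum_{i=1}^nR_iX_i^{(n)}I\{X_i\in A\}\Big\|\le3\big(\sqrt{w(A)}+w(A)\big)\tau_n .
\end{equation}
The choice $A=\B$ shows that $\beta<\infty$. Statement (ii) now follows from Lemma \ref{lkey}.

\vskip 0.2cm

{\it Proof of \eqref{value}.} Keep the preceding assumptions, and let $K_1$ be a neighborhood of $0$. By Lemma \ref{lkey}, it remains to show that $\beta=0$. We approximate $X$ by a simple random variable, as in the classical proofs of the SLLN in Banach spaces.

Let $0<\eta<1$. Since the law of $X$ is tight, there are a compact set $\Gamma$ and an integer $N$ such that $A=\Gamma\cap K_N$ satisfies $w(A^c)\le\eta$. There is a Borel map $\pi:\B\to\B$ with finitely many values such that $\pi=0$ off $A$ and $x-\pi(x)\in\eta K_1$ for $x\in A$. For $n\ge N$,
\[
X^{(n)}=\pi(X)+(X-\pi(X))I\{X\in A\}+X^{(n)}I\{X\notin A\}.
\]
Consider the contributions of these three terms to $\E\|\sum_{i\le n}R_iX_i^{(n)}\|$. The first is $O(\sqrt n)$, since $\pi$ has finitely many values. The second is at most $\eta\tau_n$ by the definition of $\tau_n$. The third is at most $6\sqrt\eta\,\tau_n$ by \eqref{piece}. From \eqref{root} and \eqref{sym} we get $\beta\le14\sqrt\eta\,\sup_n\tau_n/b_n$. Hence $\beta=0$.

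\vskip 0.2cm

{\it Proof that (i) implies \eqref{T} for some $q$.} Suppose that \eqref{T} fails for every $q$. Taking $q=2^j$, we find for each $j\ge1$ an integer $l_j$ and vectors $x_{j,1},\dots,x_{j,r_j}$ such that, with $N_j=2^jl_j$,
\[
\sum_{i=1}^{r_j}\nu(x_{j,i})\le l_j,\qquad E_j:=\E\Big\|\sum_{i=1}^{r_j}R_ix_{j,i}\Big\|>jb_{N_j}.
\]
As $r_j\le l_j$, we have $\sum_jr_j/N_j\le1$. Let $J$ be a random label that equals each $(j,i)$ with probability $1/N_j$, and equals $0$ with the remaining probability. Put $x_0=0$ and $X=Rx_J$. Then $X$ is symmetric and $\E\nu(X)\le1+\sum_jl_j/N_j=2$. We may take $X_n=R_nx_{J_n}$, where the $J_n$ are independent copies of $J$.

Let $U_j$ be the set of $i\le r_j$ such that $(j,i)$ appears among $J_1,\dots,J_{N_j}$. Let $Y_j=\E_R\|\sum_{i\in U_j}R_ix_{j,i}\|$, where $\E_R$ denotes expectation over the signs only. Deleting terms from a Rademacher sum does not increase its expected norm, so
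\[
Y_j\le E_j\quad\mbox{and}\quad Y_j\le\E_R\|S_{N_j}\| .
\]
Every $i\le r_j$ belongs to $U_j$ with the same probability $1-(1-1/N_j)^{N_j}\ge1/2$. By Jensen's inequality, $\E Y_j\ge E_j/2$. Consequently $\PP(Y_j\ge E_j/4)\ge1/4$.

By Kahane's inequality (Ledoux and Talagrand (1991), Theorem 4.7), the $L_2$ norm of a Rademacher sum is at most an absolute constant times its $L_1$ norm. By the Paley--Zygmund inequality, the norm of such a sum is therefore at least half its mean with probability at least an absolute constant $c_0>0$. Applying this conditionally on the labels, we obtain
\[
\PP\big(\|S_{N_j}\|\ge jb_{N_j}/8\big)\ge c_0/4,\qquad j\ge1 .
\]
Since $N_j\to\infty$, we have $\limsup_n\|S_n\|/b_n=\infty$ with positive probability. This contradicts (i).

\vskip 0.2cm

{\it Proof that (i) implies \eqref{G} for some $q$.} We now know that \eqref{T} holds for some $q=q_0$. Let $\{K_n'\}$ be the sets of Lemma \ref{ltime} for $q_0$, so that Lemma \ref{lkey} applies to them. Suppose that \eqref{G} fails for every $q$. Put $q_j=q_0\,j\,2^{j+2}$, and choose $m_j$ such that
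\begin{equation}\label{bad}
\sum_{n\ge q_jm_j}\frac1n\exp\Big(-q_j\frac{m_jb_n^2}{na_{m_j}^2}\Big)\ge1 .
\end{equation}
Choose $y_j\in K_{m_j}$ with $\|y_j\|\ge a_{m_j}/2$, and put $y_0=0$. Let $\PP(J=j)=2^{-j}/m_j$ for $j\ge1$, with the remaining mass at $0$, and let $X=Ry_J$. Then $X$ is symmetric and $\E\nu'(X)\le q_0\E\nu(X)\le2q_0$.

Define $X^{(n)}$ and $h_n$ using the sets $K_n'$. If $n\ge q_jm_j$, then $\pm y_j\in K_n'$. Since $X^{(n)}$ is symmetric, a norming functional for $y_j$ shows that $\sigma^2(X^{(n)})\ge2^{-j-2}a_{m_j}^2/m_j$. By \eqref{bad},
\[
\sum_{n\ge q_jm_j}\frac1n\,e^{-j/h_n}\ge1,\qquad j\ge1 .
\]
So for every $c>0$, the tails of $\sum_nn^{-1}e^{-c/h_n}$ do not tend to $0$. Thus $\alpha=\infty$, and Lemma \ref{lkey} gives $\limsup_n\|S_n\|/b_n=\infty$ a.s. This again contradicts (i).

Finally, both \eqref{T} and \eqref{G} remain true when $q$ is increased. They therefore hold for a common $q$, and (iii) follows.~$\Box$

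\section{Proofs of the corollaries}

In this section $K_n$ is the closed ball of radius $a_n$ centered at $0$.

\vskip 0.3cm

\noindent {\it Proof of Corollary \ref{comp}}~~Taking $m=1$ in \eqref{ratio} gives $b_n=O(\tilde b_n)$. Hence $\tilde b_n\to\infty$, and the assertion about $\kappa$ follows. Let $q$ be as in Theorem \ref{main} (iii). For $m\le n$ we have $\tilde a_m\le(C\tilde b_{qn}/b_{qn})a_m$. Rescaling the vectors in \eqref{tau} gives $\tilde\tau_n/\tilde b_{qn}\le C\tau_n/b_{qn}$. Also, \eqref{ratio} shows that \eqref{G} holds for the new pair with any integer $\tilde q\ge q\max\{1,C^2\}$. So the new pair is admissible.

Under the weakened assumptions of Theorem A, the pair $(\{a_n\},\{a_n\})$ is admissible. By the first part, so is $(\{b_n\},\{b_n\})$. For the latter pair $\kappa=0$, since $\kappa>0$ would give $b_n=O(\sqrt n)$, contrary to \eqref{root}. The convergence part of Theorem A now follows from \eqref{value}.

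Suppose that $\sum_n\PP(\|X\|>b_n)=\infty$. Lemma \ref{ltau} (i) and \eqref{T}, applied to $(\{b_n\},\{b_n\})$, give $\sqrt k\,b_n\le Cb_{qkn}$ for all $k$ and $n$. So for each $\lambda>0$ there is an integer $Q$ with $b_{Qn}\ge2\lambda b_n$ for all $n$. By monotonicity,
\[
\sum_n\PP(\|X\|>2\lambda b_n)\ge\sum_n\PP(\|X\|>b_{Qn})=\infty.
\]
Let $\{X_n'\}$ be an independent copy of $\{X_n\}$, with partial sums $S_n'$. For large $n$,
\[
\PP(\|X_n-X_n'\|>\lambda b_n)\ge\tfrac12\PP(\|X\|>2\lambda b_n).
\]
The Borel--Cantelli lemma gives $\limsup_n\|X_n-X_n'\|/b_n=\infty$ a.s., and hence $\limsup_n\|S_n-S_n'\|/b_n=\infty$ a.s. The a.s.\ constant $\limsup_n\|S_n-\gamma_n\|/b_n$ is therefore infinite.~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Corollary \ref{least}}~~Suppose that $a_n^*\le C_1b_{qn}$ for all $n$. Then \eqref{T} holds. For $n\ge qm$, use the assumption at the index $\lfloor n/q\rfloor\ge\max\{m,n/(2q)\}$ to get
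\[
\frac{mb_n^2}{na_m^2}\ge\frac1{2qC_1^2}\,LL\frac n{2qm}.
\]
In \eqref{G}, replace $q$ by an integer $q'\ge\max\{q,4qC_1^2\}$, and group the terms with $2^km\le n<2^{k+1}m$. The series is then at most $\sum_{k\ge0}\exp(-2LL(2^{k-1}/q))<\infty$, uniformly in $m$. So the pair is admissible.

Now let $b_n/\sqrt n$ be nondecreasing. Suppose that (iii) of Theorem \ref{main} holds, and let $M$ be the supremum in \eqref{G}. For $m\le n$, put $y=mb_{qn}^2/(na_m^2)$. The terms of \eqref{G} with index between $qm$ and $qn$ show that $e^{-y}\log(n/m)\le M$. By Lemma \ref{ltau} (i) and \eqref{T}, $y$ is bounded below by a positive constant. Hence $LL(n/m)\le Cy$, that is,
\[
a_m\sqrt{(n/m)LL(n/m)}\le Cb_{qn}.
\]
Together with \eqref{T}, this gives $a_n^*=O(b_{qn})$.

Finally, let $\kappa_1=\limsup_n\sqrt{2nLLn}/b_n$. The series in \eqref{kappa} converges if $c>\kappa_1$. Its $n$th partial sum is at least $\exp(-c^2b_n^2/(2n))\log n$, which is unbounded if $c<\kappa_1$. Thus $\kappa=\kappa_1$.~$\Box$

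\vskip 0.3cm

\noindent {\it Proof of Corollary \ref{expl}}~~Put $g_p(n)=\max_{m\le n}a_m(n/m)^{1/p}$. If $\sum_im_i\le n$, then $\sum_ia_{m_i}^p\le g_p(n)^p$. Hence
\begin{equation}\label{type}
\tau_n\le T_p(n)\,g_p(n),\qquad1\le p\le2 .
\end{equation}
For $p<2$, the maximum in \eqref{astar} is $O(g_p(n))$.

(i) The order of $a_n^*$ follows from \eqref{type} with $p=2$. Suppose that \eqref{G} holds, with supremum $M$, and choose an integer $Q$ with $\log Q\ge eM$. For $m\le n$, the terms with index between $qn$ and $Qqn$ give
\[
\exp\Big(-\frac{mb_{Qqn}^2}{na_m^2}\Big)\log Q\le M .
\]
Thus $g_2(n)\le b_{Qqn}$. By \eqref{type}, \eqref{T} holds with $Qq$ in place of $q$, and the pair is admissible. The converse is part of Theorem \ref{main}.

(ii) The space is infinite dimensional, and $p$ is the supremum of its types. By the theorem of Maurey and Pisier (1976), it contains almost isometric copies of $\ell_p^k$ for every $k$. In particular, it contains unit vectors $e_1,\dots,e_k$ with $\|\sum_i\pm e_i\|\ge k^{1/p}/2$ for all choices of signs. Taking $k=\lfloor n/m\rfloor$ and $x_i=a_me_i$ in \eqref{tau} gives $\tau_n\ge g_p(n)/4$. With \eqref{type}, we obtain $a_n^*\asymp\tau_n\asymp g_p(n)$. Necessity now follows from \eqref{T}, and sufficiency from Corollary \ref{least}. For an admissible pair $n^{1/p}=O(b_n)$, so $\kappa=0$.

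(iii) Take $a_n=n^{1/p}$. Then \eqref{mom} means $\E\|X\|^p<\infty$, and $g_p(n)=n^{1/p}$. If $\sum_{i=1}^n\|x_i\|^p=n$, then $\nu(x_i)\le n$ for each $i$ and $\sum_i\nu(x_i)\le2n$. Lemma \ref{ltau} (ii) and \eqref{type} therefore give
\[
\tau_n\le n^{1/p}T_p(n)\le11\tau_n .
\]
As $T_p(n)\ge1$, it follows that $a_n^*\asymp\tau_n\asymp n^{1/p}T_p(n)$. The sequence $T_p(n)$ is nondecreasing and $T_p(kn)\le kT_p(n)$. Hence $n^{1/p}T_p(n)=O(b_{qn})$ for some $q$ if and only if $n^{1/p}T_p(n)=O(b_n)$. By \eqref{T} and Corollary \ref{least}, the last condition is equivalent to admissibility. This proves necessity.

Conversely, the condition gives $n^{1/p}=O(b_n)$, so $\kappa=0$. If $\E X=0$ and $\E\|X\|^p<\infty$, then
\[
\frac{\|\gamma_n\|}{b_n}\le\frac n{b_n^p}\,\E\big(\|X\|^pI\{\|X\|>b_n\}\big)\to0 .
\]
Thus $S_n/b_n\to0$ a.s.\ by \eqref{value}.~$\Box$

\vskip 0.5cm

\noindent {\bf References}

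\begin{enumerate}

\item Adler, A., Rosalsky, A., Taylor, R. L.: Strong laws of large numbers for weighted sums of random elements in normed linear spaces. Internat. J. Math. Math. Sci. {\bf 12}, 507--529 (1989).

\item Anh, V. T. N., Hien, N. T. T., Th\`anh, L. V., Van, V. T. H.: The Marcinkiewicz--Zygmund-type strong law of large numbers with general normalizing sequences. arXiv:2103.00114 (2021).

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677--6693 (2008). arXiv:math/0608687.

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Ledoux, M., Talagrand, M.: Characterization of the law of the iterated logarithm in Banach spaces. Ann. Probab. {\bf 16}, 1242--1264 (1988).

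\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Martikainen, A. I., Petrov, V. V.: On a theorem of Feller. Theory Probab. Appl. {\bf 25}, 191--193 (1980).

\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45--90 (1976).

\item Neri, M.: Oscillations in the strong law of large numbers for dependent processes on Banach spaces. arXiv:2612.18519 (2026).

\end{enumerate}

\end{document}
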